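# Sharp Bounds for Reusing Simulated Paths after Recalibration: Lipschitz Payoffs of a Finely Monitored Geometric Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling allows stored simulation runs to be reused after the parameters of a model have changed. Liang, Jiang and Fu (2025) prove polynomial rates for truncated likelihood ratios and use them to reprice Asian options after the initial price and volatility are recalibrated. Their constants grow exponentially with the number $M$ of monitoring dates. We determine how far this can be improved when $M$ is large.

The asset is a geometric Brownian motion on $[0,T]$. The payoff is known only through its stored values and is 1-Lipschitz for the root-mean-square distance between price paths. There are $n$ stored paths at each of finitely many nominal parameters, all different from the target. Let $\delta\le1/4$ and $H=\ln(n/\ln(2/\delta))$. When $H\to\infty$ and $M/H\to\infty$, the smallest error that any estimator can guarantee with probability $1-\delta$ is asymptotic to $K^*/\sqrt{TH}$, for an explicit constant $K^*$. Exponential constants in polynomial bounds are therefore unavoidable. For fixed $\delta$ in this regime, the truncated estimator of an Asian option price tends to zero, whatever its boundary. Truncating the likelihood ratio of a surrogate target, which changes the volatility frequency by frequency, comes arbitrarily close to the optimal constant.

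*Key words:* importance sampling; truncation; green simulation; minimax lower bound; path-dependent options

## 1. Introduction

Importance sampling (IS) estimates $\bar h=\mathbb E[h]$ under a target distribution from runs generated under a nominal distribution. Each stored output is multiplied by the likelihood ratio (LR) $l$ of its input. Liang et al. (2025) study the truncation-boundary (TruLR) estimator, which uses $\min\{l,\tau_n\}$ in place of $l$. For bounded outputs and $\alpha\in(1,2]$, their optimized boundary gives an error of order

$$
I_\alpha^{1/\alpha}\left(\frac{\ln(2/\delta)}{n}\right)^{1-1/\alpha} \tag{1}
$$

with probability $1-\delta$, where $I_\alpha$ is the $\alpha$th nominal moment of $l$. They have related bounds for unbounded outputs. Their final application is the following.

**Example 1 (Weekly recalibration).** An Asian option depends on a geometric Brownian motion at $M$ dates. Each week the initial price and volatility are recalibrated, $n$ paths are simulated, and the paths and payoffs are stored. The goal is to price the option at this week's parameters from the data of earlier weeks.

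In this example $I_\alpha$, when finite, grows exponentially in $M$. Indeed, changing either parameter makes the continuous-time laws mutually singular. The payoff, however, is Lipschitz in the price path and is barely affected by the fine details that cause the singularity. One might hope that a better estimator retains a polynomial rate with a moderate constant. A second example shows that some loss is inevitable.

**Example 2 (A short averaging window).** Let the initial price rise from $s_0$ to $s$, and let $m=\lfloor cM/\ln n\rfloor$ with $M\gg\ln n$. Consider $\sqrt{m/M}$ units of a call on the average of the first $m$ prices, with strike $(s+s_0)/2$. This payoff is 1-Lipschitz for the root-mean-square distance. For small $c$, a nominal path gives a nonzero payoff with probability at most $n^{-2}$, so the stored data are almost always those of the zero payoff. Yet the target expectation is of order $(\ln n)^{-1/2}$.

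We find the exact size of this loss, for simultaneous changes of initial price and volatility and for several weeks of data. All results concern Lipschitz payoffs that cannot be evaluated at new paths, in the regime where $M$ is large compared with $H=\ln(n/\ln(2/\delta))$ and $H\to\infty$. The contributions are as follows.

- We prove an anti-concentration bound $(K^*-o(1))/\sqrt{TH}$ for every estimator, including nonlinear and randomized ones. It holds already for payoffs bounded by one.
- We construct truncated estimators with explicit weights that approach this bound. For fixed $\delta$, no choice of boundary makes the TruLR estimator consistent in the same regime.
- We give $K^*$ explicitly. It is quadratic in the size of a small recalibration, and it shows that several weeks of data help only through choosing the best week path by path.

Section 2 reviews related work. Section 3 states the main result and its consequences. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes. Auxiliary proofs are in the appendices.

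## 2. Literature Review

The reuse of simulation outputs was named green simulation by Feng and Staum (2017). Truncated IS goes back to Ionides (2008). Its concentration was studied by Papini et al. (2019), Metelli et al. (2021) and Liang et al. (2025). The anti-concentration bounds in the last two papers concern the untruncated LR estimator.

The collapse of importance weights in high dimension is well known (Bengtsson et al. 2008, Agapiou et al. 2017). Chatterjee and Diaconis (2018) show that IS needs a sample size of about the exponential of the relative entropy when the log-LR is concentrated. Our upper bound applies that principle to a surrogate target. These results do not say what remains achievable below that sample size when the output is regular.

The closest work on Lipschitz path functionals is Dereich et al. (2006), where the algorithm chooses its own evaluation points. For diffusions, they show that deterministic algorithms have error of order $(\ln n)^{-1/2}$, whereas Monte Carlo achieves $n^{-1/2}$. We use their device of a distance function and its negative. Our result shows that a fixed recalibration returns the Monte Carlo error to the deterministic order. Dereich (2008) obtains exact constants for the quantization of diffusions, and we borrow the idea of allocating entropy over time according to the path.

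Coste and Goldman (2026) study the Wasserstein error of the IS measure in fixed dimension, and Coste (2026) takes up Girsanov changes of measure. That criterion controls all Lipschitz functions on the same sample. We allow the exceptional event to depend on the payoff, so our lower bound must be carried by a payoff chosen before the data. Minimax weights for Lipschitz classes also appear in causal inference (Kallus 2020, Armstrong and Kolesár 2021).

Several tools below are classical: frequency-wise shrinkage (Pinsker 1980), the Wasserstein proximal step for entropy (Jordan et al. 1998), Dirichlet–Neumann bracketing, and the Modica–Mortola argument for transition layers. To our knowledge, the minimax error in Example 1 has not been determined before, either in order or in constant.

## 3. The Limits of Reuse with Many Monitoring Dates

### 3.1. Setting

Fix $r\ge0$ and $T>0$. Under the target parameter $\theta=(s,\sigma)\in(0,\infty)^2$,

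$$
S(t)=s\exp\{\mu t+\sigma B(t)\},\qquad \mu=r-\sigma^2/2,
$$

where $B$ is a standard Brownian motion. Put $\Delta=T/M$, $t_m=m\Delta$ and $X_m=\ln S(t_m)$. The input is $X=(X_1,\dots,X_M)$, and $e^X$ is the vector of prices.

Fix nominal parameters $\theta_a=(s_a,\sigma_a)\ne\theta$, $a=0,\dots,q-1$. Write $P_a$, $\mathbb E_a$ and $\mu_a$ for the corresponding input laws, expectations and drifts.

**Definition 1 (Payoff class).** Let $\|x\|=(M^{-1}\sum_m x_m^2)^{1/2}$. The class $\mathcal H$ consists of all $h:[0,\infty)^M\to\mathbb R$ with $|h(x)-h(x')|\le\|x-x'\|$. We write $\bar h=\mathbb E[h(e^X)]$.

Discounted arithmetic-average Asian calls and puts belong to $\mathcal H$. The data consist of independent inputs $\tilde X_{a,i}\sim P_a$, $1\le i\le n$, and their payoffs $h(e^{\tilde X_{a,i}})$. An estimator is any function of the data and of independent randomness. It may depend on all the parameters and on $\delta$, but it has no other access to $h$.

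**Definition 2 (Minimax error).** $\operatorname{err}(n,M,\delta)$ is the infimum of those $\varepsilon$ for which some estimator $\hat h$ satisfies $\Pr(|\hat h-\bar h|>\varepsilon)\le\delta$ for all $h\in\mathcal H$.

Unless stated otherwise, limits are taken along sequences $(n,M,\delta)$ with

$$
0<\delta\le\tfrac14,\qquad H:=\ln\frac{n}{\ln(2/\delta)}\to\infty,\qquad \frac MH\to\infty. \tag{R}
$$

We first record what happens to the TruLR estimator (proof in Appendix A).

**Proposition 1.** *Suppose that $|h(x)|\le1+\|x\|$, $n\ge2$ and $M/\ln n\to\infty$. For each $a$ and any nonnegative boundary, even a data-dependent one, the TruLR estimator based on week $a$ tends to zero in probability.*

### 3.2. The Minimax Error

Define

$$
\kappa(\rho)=\frac{\sqrt2}{\pi}\left|\int_1^\rho\sqrt{(\rho-u)(u-u^{-1})}\,du\right|,
\qquad
\beta_a=\frac{s\ln(s/s_a)-s+s_a}{\sqrt2\,\sigma_a},
$$

and

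$$
K_a(S)=\sigma_a\,\kappa\!\left(\frac\sigma{\sigma_a}\right)\int_0^TS(t)\,dt+\beta_a,
\qquad
K^*=\mathbb E\Big[\min_aK_a(S)\Big].
$$

Each $K_a(S)$ is positive, because $\theta_a\neq\theta$.

**Theorem 1.** *Under (R),*

$$
\operatorname{err}(n,M,\delta)=(1+o(1))\,\frac{K^*}{\sqrt{T\ln\big(n/\ln(2/\delta)\big)}}.
$$

*The same holds if $\mathcal H$ is restricted to payoffs with $|h|\le1$.*

Theorem 1 follows from Theorems 2 and 3 below. With one nominal dataset,

$$
K^*=\sigma_0\,\kappa(\sigma/\sigma_0)\,s\int_0^Te^{rt}dt+\beta_0 .
$$

For small recalibrations,

$$
\sigma_0\,\kappa(\sigma/\sigma_0)\sim\frac{(\sigma-\sigma_0)^2}{4\sigma_0},
\qquad
\beta_0\sim\frac{(s-s_0)^2}{2\sqrt2\,\sigma_0s_0}.
$$

With several datasets, $K^*$ involves only a pathwise minimum. In particular, having nominal volatilities on both sides of the target does not improve the rate.

**Corollary 1.** *Fix $\delta\in(0,1/4]$.*

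*(i) If $\varepsilon\to0$ and $M\varepsilon^2\to\infty$, the least $n$ with $\operatorname{err}(n,M,\delta)\le\varepsilon$ satisfies $\ln n\sim(K^*)^2/(T\varepsilon^2)$.*

*(ii) Fix $\gamma>0$. Suppose that for all $n$ and $M$ some estimator has error at most $C_Mn^{-\gamma}$ with probability at least $1-\delta$, for every $h\in\mathcal H$ with $|h|\le1$. Then $C_M\ge e^{cM}$ for some $c>0$ and all large $M$.*

*Proof.* The minimax error is nonincreasing in $n$. For (i), apply Theorem 1 with $\ln n\sim\lambda(K^*)^2/(T\varepsilon^2)$, for fixed $\lambda$ on either side of one.

For (ii), we may assume $C_M\ge e$. If $\ln C_M=o(M)$ along a subsequence, take $\ln n\sim\sqrt{M\ln C_M}$. Then (R) holds and eventually $C_Mn^{-\gamma}\le n^{-\gamma/2}$, which contradicts Theorem 1. □

Thus no estimator removes the exponential dependence on $M$ from (1), even for Lipschitz payoffs.

### 3.3. Blocks and Frequencies

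Both proofs treat one week at a time, so we use the notation of week $0$. Put $\rho=\sigma/\sigma_0$, $\kappa=\kappa(\rho)$ and $\beta=\beta_0$.

The relative entropy of $\mathcal N(0,u^2)$ with respect to $\mathcal N(0,1)$ is $\psi(u)=(u^2-1)/2-\ln u$. For $t>0$, the minimizer of $\psi(u)+(\rho-u)^2/t^2$ is

$$
u(t)=\frac{\rho+\sqrt{\rho^2+t^2(t^2+2)}}{t^2+2}.
$$

Write $f_1(t)=\psi(u(t))$ and $f_2(t)=(\rho-u(t))^2/t^2$. The next lemma is proved in Appendix B.

**Lemma 1.** *(a) The value $u(t)$ lies between $1$ and $\rho$. The functions $f_1$, $f_2$ and $(u^2-1)^2$ are bounded by $C/(1+t^2)$.*

*(b) $\int_0^\infty f_1=\int_0^\infty f_2=\pi\kappa$.*

*(c) For all real $\zeta,z$, with $u=u(t)$,*

$$
\tfrac12(1-u^{-2})\zeta^2+\frac{(\rho z-\zeta)^2}{t^2}\ \ge\ \Big[\tfrac12(u^2-1)+f_2(t)\Big]z^2 .
$$

Let $k=\lfloor H^{3/4}\rfloor$ and $m_b=\lfloor bM/k\rfloor$. For $1\le b\le k$, *block* $b$ consists of the dates $m_{b-1}<m\le m_b$. It has $N_b$ dates and length $\ell_b=N_b\Delta\sim TH^{-3/4}$. The *skeleton* of $X$ is $Z=(X_{m_1},\dots,X_{m_k})$. For $1\le j<N_b$, define

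$$
\omega_{bj}=\frac2\Delta\sin\frac{\pi j}{2N_b},
\qquad
c_{bj}(m)=\sqrt{\frac2{\ell_b}}\cos\frac{\pi j(m-m_{b-1}-\frac12)}{N_b},
\qquad
d_{bj}(m)=\sqrt{\frac2{\ell_b}}\sin\frac{\pi j(m-m_{b-1})}{N_b}.
$$

We use the inner product $\langle x,y\rangle_b=\Delta\sum_{m\in\text{block }b}x_my_m$ and its norm $|\cdot|_b$. The next lemma is proved in Appendix C. Parts (a) and (b) apply equally to the nominal laws, with their own parameters.

**Lemma 2.** *(a) The $c_{bj}$ are orthonormal and orthogonal to constants. The variables $(\omega_{bj}/\sigma)\langle X-\mu t,c_{bj}\rangle_b$ are i.i.d. standard normal. Those of block $b$ depend only on increments between dates of that block.*

*(b) The $d_{bj}$ are orthonormal. Let $I_m$ interpolate linearly the initial log-price and the skeleton. On block $b$,*

$$
X_m=I_m+\sigma\sum_j z_{bj}\,\omega_{bj}^{-1}d_{bj}(m),
$$

*where the $z_{bj}$ are i.i.d. standard normal and independent of $Z$.*

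*(c) Let $f$ be continuous with $|f(t)|\le C/(1+t^2)$. Then $\sum_j|f(\omega_{bj}/v)|\le C\ell_bv$ for all $v>0$. Moreover,*

$$
\sum_jf(\omega_{bj}/v)=\ell_bv\Big(\frac1\pi\int_0^\infty f+o(1)\Big),
$$

*uniformly in $b$ and for $v/H$ in compact subsets of $(0,\infty)$.*

For $y\in\mathbb R^M$, put $D_b(y)=|e^X-e^y|_b^2$ and $D(y)=\sum_bD_b(y)=T\|e^X-e^y\|^2$.

## 4. Anti-Concentration Bound for Arbitrary Estimators

We construct a set that contains the stored paths with sufficient probability but lies as far as possible from a typical target path.

**Theorem 2.** *Fix $\gamma\in(0,1)$. Under (R), eventually every estimator has a payoff $h\in\mathcal H$ with $|h|\le1$ for which*

$$
\Pr\Big(|\hat h-\bar h|\ge(1-\gamma)K^*/\sqrt{TH}\Big)>\delta .
$$

*Proof.* **Step 1: Reduction to two payoffs.** Suppose that $P_a(\mathcal A_a^c)\le e^{-H}/(6q)$ for each $a$. Define

$$
h_0(x)=\min\Big\{1,\ \inf_{y\in\bigcup_a\mathcal A_a}\|x-e^y\|\Big\}.
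$$

Since $1-x>e^{-2x}$ on $(0,1/2]$, all $qn$ stored inputs lie in their sets with probability greater than

$$
\exp(-ne^{-H}/3)=(\delta/2)^{1/3}\ge2\delta .
$$

On that event, $h_0$ and $-h_0$ produce the same data. Any estimate is at distance at least $\bar h_0$ from one of $\pm\bar h_0$. Hence, for one of these two payoffs, the error is at least $\bar h_0$ with probability greater than $\delta$.

Realize all the vectors $X$ from one continuous target path $S$. We will construct sets such that every subsequence has a further subsequence along which, almost surely,

$$
\liminf\ H\inf_{y\in\mathcal A_a}D(y)\ \ge\ K_a(S)^2\qquad\text{for each }a. \tag{2}
$$

Fatou's lemma then gives $\liminf\sqrt{TH}\,\bar h_0\ge K^*$, which proves the theorem. It suffices to treat $a=0$.

**Step 2: Construction of the set.** Let

$$
\epsilon=H^{-1/10},\qquad J=\lceil\ln H\rceil,\qquad \mathcal V=\{iH/J:1\le i\le J^2\}.
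$$

For $b\ge2$ and $v\in\mathcal V$, put

$$
\zeta_{bj}(y)=\frac{\omega_{bj}}{\sigma_0}\langle y-\mu_0t,c_{bj}\rangle_b,
\qquad
\Phi_{b,v}(y)=\sum_j\Big[\tfrac12(1-u_j^{-2})\zeta_{bj}(y)^2-\ln u_j\Big],
$$

where $u_j=u(\omega_{bj}/v)$. By Lemma 2(a), $\mathbb E_0e^{\Phi_{b,v}}=1$.

For the first block, set $y_0=\ln s_0$ and $g(x)=s-e^x$. Let $\nu$ be the first $m\in\{0,\dots,m_1\}$ with $|g(y_m)|\le\epsilon$, or $m_1$ if there is none. Define

$$
\Phi_{1,v}(y)=\sum_{m=0}^{\nu-1}\Big[\frac{\sqrt2\,v}{\sigma_0}\,g(y_m)(y_{m+1}-y_m-\mu_0\Delta)-v^2g(y_m)^2\Delta\Big].
$$

Under $P_0$ this is the logarithm of an exponential martingale at a bounded stopping time. Thus $\mathbb E_0e^{\Phi_{1,v}}=1$.

Different blocks use disjoint increments. Therefore

$$
\Psi(y)=\sum_{b=1}^k\max\Big\{0,\max_{v\in\mathcal V}\Phi_{b,v}(y)\Big\}
\qquad\text{satisfies}\qquad
\mathbb E_0e^\Psi\le(J^2+1)^k .
$$

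Call a block $b\ge2$ *rough* if the oscillation of $y$ on it exceeds $\epsilon$, and *smooth* otherwise. Under $P_0$, blocks are rough independently. By the Gaussian maximal inequality, each is rough with probability at most $\exp(-cH^{11/20})$ for large $H$. The probability of at least $H^{1/2}$ rough blocks is therefore at most $2^k\exp(-cH^{21/20})$, which is eventually below $e^{-2H}$.

Let $\mathcal A_0$ consist of those $y$ that have fewer than $H^{1/2}$ rough blocks and satisfy

$$
\Psi(y)\le H+k\ln(J^2+1)+\ln(12q)=H+o(H). \tag{3}
$$

Markov's inequality gives $P_0(\mathcal A_0^c)\le e^{-H}/(6q)$ for large $H$.

**Step 3: Typical target paths.** In this proof, let $z_{bj}=(\omega_{bj}/\sigma)\langle X-\mu t,c_{bj}\rangle_b$, and define

$$
\Xi_{b,v}=\sum_j\Big\{\Big[\tfrac12(u_j^2-1)+f_2(\omega_{bj}/v)\Big]z_{bj}^2-\ln u_j\Big\}.
$$

Its mean is $\sum_j(f_1+f_2)(\omega_{bj}/v)$. By Lemmas 1(a) and 2(c), its variance is $O(\ell_bv)=O(JH^{1/4})$. Hence

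$$
\mathbb E\sum_{b\ge2}\sum_{v\in\mathcal V}|\Xi_{b,v}-\mathbb E\Xi_{b,v}|=O(J^{5/2}H^{7/8})=o(H). \tag{4}
$$

Pass to a subsequence along which the double sum is $o(H)$ almost surely. Fix a path $S$ with this property that is also Hölder continuous of order $4/9$. Both $S$ and $\ln S$ then oscillate by $O(H^{-1/3})$ on each block.

From now on, constants may depend on this path. Write $K=K_0(S)$. To prove (2), we need only consider $y\in\mathcal A_0$ with $D(y)\le K^2/H$. All estimates below are uniform over such $y$.

Choose $\Lambda$ and $v_b$ in $\mathcal V$ with

$$
\Lambda=(1+o(1))\frac HK,\qquad v_b=(1+o(1))\Lambda\sigma_0S(t_{m_b}),
$$

uniformly in $b$. This is possible because $S$ is bounded and bounded away from zero.

**Step 4: The first block.** We have $\Delta(s-s_0)^2=o(1/H)$ and $|e^X-s|_1^2=O(H^{-3/4-2/3})=o(1/H)$. The triangle inequality gives

$$
\Delta\sum_{m=0}^{m_1}g(y_m)^2\le D_1(y)+o(1/H)=O(1/H). \tag{5}
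$$

Some $m\le m_1$ therefore has $|g(y_m)|=O(H^{-1/8})$. Consequently $|g(y_\nu)|\le\epsilon$ for large $H$.

The function $\Gamma(x)=s(x-\ln s_0)-e^x+s_0$ is concave. It satisfies $\Gamma'=g$, $\Gamma(y_0)=0$ and $\Gamma(\ln s)=\sqrt2\sigma_0\beta$. Thus

$$
\sum_{m<\nu}g(y_m)(y_{m+1}-y_m)\ge\Gamma(y_\nu)=\sqrt2\sigma_0\beta-o(1).
$$

By (5) and the Cauchy–Schwarz inequality, the term of $\Phi_{1,\Lambda}$ containing $\mu_0$ is $O(H^{1/8})$. Using (5) once more,

$$
\Phi_{1,\Lambda}(y)+\Lambda^2D_1(y)\ge2\Lambda\beta-o(H). \tag{6}
$$

**Step 5: The smooth blocks.** Suppose that $|X_m-y_m|>3\epsilon$ at one date of a smooth block. Then $|X_m-y_m|>\epsilon$ throughout that block. This gives $D_b(y)\ge c\ell_b\epsilon^2\ge c'H^{-19/20}$, contrary to $D(y)=O(1/H)$.

Hence $|X_m-y_m|\le3\epsilon$ on all smooth blocks, and on each of them

$$
S(t_{m_b})\,|X-y|_b\le(1+o(1))\sqrt{D_b(y)}.
$$

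Modulo constants, the vector $(\mu-\mu_0)t$ has norm $O(\ell_b^{3/2})$ on block $b$. Bessel's inequality therefore gives

$$
v_b\Big(\sum_j\frac{(\rho z_{bj}-\zeta_{bj}(y))^2}{\omega_{bj}^2}\Big)^{1/2}
\le\frac{v_b}{\sigma_0}\Big(|X-y|_b+O(\ell_b^{3/2})\Big)
\le\Lambda\Big((1+o(1))\sqrt{D_b(y)}+O(\ell_b^{3/2})\Big).
$$

Since $\sum_b\ell_b^3=O(H^{-3/2})$, the squares of the left sides sum over smooth blocks to at most $\Lambda^2\sum_{b\ge2}D_b(y)+o(H)$. Apply Lemma 1(c) with $t=\omega_{bj}/v_b$ and sum. We obtain

$$
\sum_{b\text{ smooth}}\Phi_{b,v_b}(y)+\Lambda^2\sum_{b\ge2}D_b(y)\ \ge\ \sum_{b\text{ smooth}}\Xi_{b,v_b}-o(H).
$$

Step 3 allows us to replace each $\Xi_{b,v}$ by its mean, simultaneously for all $v\in\mathcal V$. By Lemmas 1(b) and 2(c), the right side is then

$$
2\kappa\sum_{b\text{ smooth}}\ell_bv_b-o(H)=2\Lambda\sigma_0\kappa\int_0^TS(t)\,dt-o(H). \tag{7}
$$

Here we used that the rough blocks have total length $O(H^{-1/4})$.

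**Step 6: Conclusion.** Adding (6) and (7), and using the definition of $\Psi$, gives

$$
\Psi(y)+\Lambda^2D(y)\ge2\Lambda K-o(H)=2H-o(H).
$$

By (3), $\Lambda^2D(y)\ge H-o(H)$. Therefore $D(y)\ge(1-o(1))K^2/H$, which proves (2). □

## 5. Truncation with a Surrogate Target

We now replace the target by a nearby distribution whose log-LR is slightly below $H$ with high probability. The surrogate has the target's skeleton. Between skeleton dates, it has nearly the target volatility at low frequencies and nearly the nominal volatility at high frequencies.

### 5.1. The Estimator

Fix $\eta\in(0,1/2)$, and let $\bar S(t)$ be $S(t)$ clipped to $[\eta,1/\eta]$. For week $0$, define the following functions of the skeleton:

$$
\hat K_0=\beta+\sigma_0\kappa\sum_{b\ge2}\ell_b\bar S(t_{m_b}),
\qquad
\Lambda=\frac{(1-\eta)H}{\hat K_0},
\qquad
v_b=\Lambda\sigma_0\bar S(t_{m_b}).
$$

The quantities $\hat K_0$, $\Lambda/H$ and $v_b/H$ lie in a fixed compact subset of $(0,\infty)$. Set $u_{bj}=u(\omega_{bj}/v_b)$ for $b\ge2$, and $u_{1j}=1$.

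The change of initial price is handled by the logistic curve $se^{\varphi(t)}$, where

$$
e^{-\varphi(t)}=1+(s/s_0-1)e^{-\sqrt2\sigma_0st}.
$$

It satisfies $\varphi(0)=\ln(s_0/s)$ and $\varphi'=\sqrt2\sigma_0s(1-e^\varphi)$. Substituting $x=\varphi(t)$ gives

$$
\frac1{2\sigma_0^2}\int_0^\infty(\varphi')^2dt=s^2\int_0^\infty(1-e^\varphi)^2dt=\beta. \tag{8}
$$

Put $\phi_m=\varphi(\Lambda t_m)-\varphi(\Lambda\ell_1)t_m/\ell_1$ for $0\le m\le m_1$, and $\phi_m=0$ afterwards. With $I_m$ and $z_{bj}$ from the representation of $X$ in Lemma 2(b), define on block $b$

$$
Y^0_m=I_m+\phi_m+\sigma_0\sum_ju_{bj}z_{bj}\,\omega_{bj}^{-1}d_{bj}(m). \tag{9}
$$

The vectors $Y^0$ and $X$ have the same skeleton.

The density of $Y^0$ with respect to $P_0$ is explicit. Let $p$ and $p_0$ be the target and nominal densities of the skeleton. Put

$$
\chi_m=\phi_m-\phi_0(1-m/m_1),
\qquad
\mathcal E=\frac1{2\sigma_0^2\Delta}\sum_{m=1}^{m_1}(\chi_m-\chi_{m-1})^2 .
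$$

For a path $y$ with skeleton $Z$ and $y_0=\ln s_0$, let $\xi_{bj}=(\omega_{bj}/\sigma_0)\langle y-I,d_{bj}\rangle_b$ for $b\ge2$. Conditional on $Z$, (9) shifts the first nominal bridge by $\chi$ and rescales the coefficients of the other bridges. Hence the density $l_0^*$ satisfies

$$
\begin{aligned}
\ln l_0^*(y)={}&\ln\frac{p(Z)}{p_0(Z)}
+\Big[\sum_{m=1}^{m_1}\frac{(\chi_m-\chi_{m-1})(y_m-y_{m-1})}{\sigma_0^2\Delta}-\mathcal E\Big]\\
&+\sum_{b\ge2}\sum_j\Big[\tfrac12(1-u_{bj}^{-2})\xi_{bj}^2-\ln u_{bj}\Big].
\end{aligned} \tag{10}
$$

Define $\hat K_a$, $Y^a$ and $l_a^*$ in the same way for every week. Let $a(Z)$ be the first index that minimizes $\hat K_a$. With the truncation boundary

$$
\tau=\left(\frac{n}{\ln(2/\delta)}\right)^{1-\eta/2},
$$

give a stored input $y$ from week $a$ the weight

$$
w_a(y)=\min\{l_a^*(y),\tau\}\ \mathbf 1\{a(Z)=a\}\ \mathbf 1\{\|e^y\|\le H\},
$$

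where $Z$ is the skeleton of $y$. The estimator is

$$
\hat h_\eta=\frac{W(h)}{W(1)},
\qquad
W(h)=\frac1n\sum_{a}\sum_{i=1}^nw_a(\tilde X_{a,i})\,h\big(e^{\tilde X_{a,i}}\big), \tag{11}
$$

with value zero if $W(1)=0$. Its weights do not depend on the payoff.

### 5.2. Concentration Inequality

Let $S^*=\sup_{t\le T}S(t)$, and put

$$
K_\eta=(1-\eta)^{-1/2}\,\mathbb E\Big[\max\{1,\eta S^*\}\min_aK_a(\bar S)\Big].
$$

The integrand is at most $C(1+S^*)^2$, and $S^*$ has all moments. By dominated convergence, $K_\eta\to K^*$ as $\eta\to0$.

**Theorem 3.** *Fix $\eta\in(0,1/2)$. Under (R), every $h\in\mathcal H$ satisfies*

$$
\Pr\left(|\hat h_\eta-\bar h|\le\frac{K_\eta+o(1)}{\sqrt{TH}}\right)\ge1-\delta,
$$

*where the $o(1)$ term does not depend on $h$.*

*Proof.* Constants may depend on $\eta$. Conditional estimates are uniform in $Z$.

**Step 1: Truncation is rare.** Evaluate (10) at $Y^0$. Its first term is a sum of $k$ independent Gaussian log-density ratios, one for each skeleton increment. The first ratio has mean and variance $O(k)$, and the others have mean and variance $O(1)$. Their sum therefore has mean and variance $O(k)=o(H)$.

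Given $Z$, the second term is normal with mean $\mathcal E$ and variance $2\mathcal E$. The increments of $\chi$ are the centered increments of $\varphi(\Lambda t_m)$. Centering decreases a sum of squares, so Cauchy–Schwarz and (8) give $\mathcal E\le\Lambda\beta$.

The third term equals $\sum[\frac12(u_{bj}^2-1)z_{bj}^2-\ln u_{bj}]$. By Lemmas 1 and 2(c), its conditional variance is $O(H)$ and its conditional mean is

$$
\sum_{b\ge2}\sum_jf_1(\omega_{bj}/v_b)=\kappa\sum_{b\ge2}\ell_bv_b+o(H).
$$

The last two terms together thus have conditional mean at most $\Lambda\hat K_0+o(H)=(1-\eta)H+o(H)$. Since $\ln\tau=(1-\eta/2)H$, Chebyshev's inequality yields, for every $a$,

$$
\Pr\big(l_a^*(Y^a)>\tau\big)=O(1/H). \tag{12}
$$

**Step 2: The surrogate is close to the target.** Write $X_m=I_m+U_m$ and $Y_m^0=I_m+\phi_m+V_m$. Given $Z$, the pair $(U_m,V_m)$ is centered Gaussian, with variances $O(H^{-3/4})$.

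We have $|e^U-e^V|\le|U-V|e^{|U|+|V|}$. Cauchy–Schwarz and the Gaussian fourth-moment formula then give

$$
\mathbb E[(e^{U_m}-e^{V_m})^2\mid Z]\le(1+o(1))\,\mathbb E[(U_m-V_m)^2\mid Z]. \tag{13}
$$

Let $S_b^+=\max\{S(t_{m_{b-1}}),S(t_{m_b})\}$, so that $e^{I_m}\le S_b^+$ on block $b$. Put

$$
\Theta=\max\Big\{\frac{S_1^+}s,\ \max_{b\ge2}\frac{S_b^+}{\bar S(t_{m_b})}\Big\}.
$$

For $b\ge2$, orthonormality, (13) and Lemmas 1(b) and 2(c) give

$$
\begin{aligned}
\mathbb E[D_b(Y^0)\mid Z]
&\le(1+o(1))(S_b^+)^2\frac{\sigma_0^2}{v_b^2}\sum_jf_2(\omega_{bj}/v_b)\\
&\le\frac{\Theta^2}{\Lambda}\,\sigma_0(\kappa+o(1))\,\ell_b\bar S(t_{m_b}).
\end{aligned}
$$

On the first block, use

$$
e^{X_m}-e^{Y^0_m}=e^{I_m}\big[(e^{U_m}-e^{V_m})+e^{V_m}(1-e^{\phi_m})\big].
$$

By (13), the first difference in the bracket has conditional root-mean-square norm $O(\ell_1)=o(H^{-1/2})$. Also, $|1-e^\varphi|$ is nonincreasing and $\varphi(\Lambda\ell_1)=O(e^{-cH^{1/4}})$. Hence (8) implies

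$$
s\,|1-e^\phi|_1\le\sqrt{\beta/\Lambda}+o(H^{-1/2}).
$$

Minkowski's inequality now gives $\mathbb E[D_1(Y^0)\mid Z]\le\Theta^2(\beta+o(1))/\Lambda$. Summing over blocks,

$$
\mathbb E[D(Y^0)\mid Z]\le(1+o(1))\frac{\Theta^2\hat K_0^2}{(1-\eta)H}.
$$

The same bound holds for every week. For $Y=Y^{a(Z)}$, conditional Jensen's inequality gives

$$
\sqrt{TH}\ \mathbb E\|e^X-e^Y\|\le\frac{1+o(1)}{\sqrt{1-\eta}}\ \mathbb E\Big[\Theta\min_a\hat K_a\Big].
$$

By continuity of the path, $\Theta\to\max\{1,\eta S^*\}$ and $\hat K_a\to K_a(\bar S)$ almost surely. Moreover $\Theta\le C(1+S^*)$ and $\hat K_a\le C$. Dominated convergence and the Lipschitz property yield

$$
|\mathbb E\,h(e^Y)-\bar h|\le\frac{K_\eta+o(1)}{\sqrt{TH}}. \tag{14}
$$

**Step 3: Estimating the surrogate expectation.** When $W(1)>0$, adding a constant to $h$ does not change the error of (11). We may therefore assume $h(0)=0$, so that $|h(x)|\le\|x\|$.

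The conditional Gaussian representation gives $\mathbb E[e^{4Y_m}\mid Z]\le C(S^*)^4$. Hence $\mathbb E\|e^Y\|^4=O(1)$. Together with (12), this shows that the event

$$
F=\{l^*_{a(Z)}(Y)>\tau\}\cup\{\|e^Y\|>H\}
$$

has probability $O(1/H)$. By a change of measure,

$$
\mathbb E\,W(h)=\mathbb E\Big[h(e^Y)\min\Big\{1,\frac{\tau}{l^*_{a(Z)}(Y)}\Big\}\mathbf 1\{\|e^Y\|\le H\}\Big].
$$

The factor multiplying $h(e^Y)$ lies in $[0,1]$ and equals one outside $F$. Hölder's inequality gives

$$
\mathbb E\,W(h)=\mathbb E\,h(e^Y)+O(H^{-3/4}),
\qquad
1-O(1/H)\le\mathbb E\,W(1)\le1. \tag{15}
$$

We use Bernstein's inequality in the following form (Boucheron et al. 2013, Theorem 2.10). Suppose independent variables are bounded in absolute value by $R$, and their second moments sum to at most $Q$. Then their sum is within $\sqrt{2Qx}+Rx/3$ of its mean with probability at least $1-2e^{-x}$.

For both $nW(h)$ and $nW(1)$ we may take $R=\tau H$ and $Q=n\tau H^2$. Take $x=\ln(4/\delta)\le2\ln(2/\delta)$, and note that $\tau\ln(2/\delta)/n=e^{-\eta H/2}$. With probability at least $1-\delta$, both $W(h)$ and $W(1)$ are within $O(He^{-\eta H/4})$ of their means.

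On this event $W(1)>0$ for large $H$. Since $|\mathbb E\,h(e^Y)|=O(1)$, (15) gives

$$
\hat h_\eta=\mathbb E\,h(e^Y)+O(H^{-3/4}).
$$

Combining this with (14) completes the proof. □

Letting $\gamma\to0$ in Theorem 2 and $\eta\to0$ in Theorem 3 proves Theorem 1.

## 6. Concluding Remarks

For Lipschitz payoffs of a finely monitored geometric Brownian motion, the best error obtainable from stored runs after a recalibration is asymptotic to $K^*/\sqrt{TH}$. The exponential constant in the polynomial bounds of Liang et al. (2025) therefore cannot be removed by any estimator. Their estimator can still be improved in this regime, from inconsistent to asymptotically minimax, by changing the likelihood ratio that is truncated and normalizing the weights.

The result is asymptotic and gives no numerical guarantee at $M=13$, the value in their experiment. It is also a worst-case statement about payoffs known only through stored values. It does not apply if the payoff can be re-evaluated on rescaled paths. We have not determined the constant when $M$ is comparable to $H$, or for models with state-dependent volatility.

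## Appendices

### A. Proof of Proposition 1

Let $l$ be the LR of the target with respect to $P_a$. The variables $X_1,X_2-X_1,\dots,X_M-X_{M-1}$ are independent Gaussians under both laws. Thus $\mathbb E_a\sqrt l$ is the product of their Hellinger affinities.

If $\sigma\ne\sigma_a$, each affinity is at most $\sqrt{2\sigma\sigma_a/(\sigma^2+\sigma_a^2)}<1$. If $\sigma=\sigma_a$, the first affinity is $\exp\{-M\ln^2(s/s_a)/(8\sigma^2T)\}$. In both cases $\mathbb E_a\sqrt l\le e^{-cM}$ for some $c>0$. Hence

$$
\Pr\Big(\max_il(\tilde X_{a,i})>e^{-cM}\Big)\le ne^{-cM/2}\to0 .
$$

Outside this event, the TruLR estimator is at most $e^{-cM}n^{-1}\sum_i(1+\|e^{\tilde X_{a,i}}\|)$ in absolute value. This bound has expectation $O(e^{-cM})$. □

### B. Proof of Lemma 1

The objective is strictly convex, and its first-order condition is

$$
u-u^{-1}=2(\rho-u)/t^2. \tag{A.1}
$$

This gives the formula for $u(t)$ and places it between $1$ and $\rho$.

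Let $f=f_1+f_2$. Comparing with $u=\rho$ and $u=1$ gives $f(t)\le\min\{\psi(\rho),(\rho-1)^2/t^2\}$. Since $\psi(u)\ge(u-1)^2/2$, part (a) follows.

Part (b) is trivial for $\rho=1$, so assume $\rho\ne1$. By (A.1), $f'(t)=-2f_2(t)/t$. Since $tf(t)$ vanishes at $0$ and $\infty$, integration by parts gives $\int f=2\int f_2$. Thus $\int f_1=\int f_2$.

As $t$ increases, $u(t)$ moves monotonically from $\rho$ to $1$, with inverse $t(u)=\sqrt{2(\rho-u)/(u-u^{-1})}$. Another integration by parts gives

$$
\int_0^\infty f_1(t)\,dt=\int_1^\rho t(u)(u-u^{-1})\,du=\pi\kappa(\rho).
$$

For (c), the left side is quadratic in $\zeta$. By (A.1), its second derivative is $2\rho/(ut^2)>0$, and its first derivative vanishes at $\zeta=uz$. Its value there is the right side. □

### C. Proof of Lemma 2

Let $\mathsf D$ be the $(N_b-1)\times N_b$ first-difference matrix. The matrix $\mathsf D^\top\mathsf D$ annihilates constants and has eigenvectors $c_{bj}$, with eigenvalues $\Delta^2\omega_{bj}^2$. Therefore

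$$
\langle x,c_{bj}\rangle_b=\frac{(\mathsf Dx)^\top\mathsf Dc_{bj}}{\Delta\omega_{bj}^2}.
$$

The vectors $\mathsf Dc_{bj}$ are orthogonal, with squared Euclidean norms $\Delta\omega_{bj}^2$. The coordinates of $\mathsf D(X-\mu t)$ are independent $\mathcal N(0,\sigma^2\Delta)$. This proves (a).

Given the skeleton, the interiors of the blocks are independent Gaussian vectors. Their mean is $I$, and their precision matrix is $\mathsf D\mathsf D^\top/(\sigma^2\Delta)$. The matrix $\mathsf D\mathsf D^\top$ has eigenvectors $d_{bj}$, again with eigenvalues $\Delta^2\omega_{bj}^2$. This proves (b).

For (c), the inequality $\omega_{bj}\ge2j/\ell_b$ gives

$$
\sum_j|f(\omega_{bj}/v)|\le C\sum_{j\ge1}\Big(1+\frac{4j^2}{\ell_b^2v^2}\Big)^{-1}\le C\ell_bv .
$$

Put $x_j=\pi j/(\ell_bv)$. Then

$$
\frac{\omega_{bj}}v=\frac2{\Delta v}\sin\frac{\Delta v\,x_j}2,
\qquad 0<x_j<\frac\pi{\Delta v}.
$$

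When $v/H$ stays in a compact subset of $(0,\infty)$, (R) gives $\ell_bv\to\infty$ and $\Delta v\to0$, uniformly. The mesh of the $x_j$ tends to zero, their range exhausts $(0,\infty)$, and $\omega_{bj}/v-x_j\to0$ uniformly on bounded ranges. The summands are dominated by $C/(1+4x_j^2/\pi^2)$. Convergence of the Riemann sums completes the proof. □
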